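# Shape Recovery from an Incomplete Euclidean Distance Matrix with Fewer Distances than Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localizing $n$ points from $m$ randomly sampled noisy distances requires $m\gg n$, since otherwise many points are never measured. We ask whether fewer distances suffice to recover the *shape* of the cloud, that is, its empirical distribution up to a rigid transformation. The answer depends on the dimension. The minimax Wasserstein error tends to zero if and only if $m\gg\sqrt n$ on the line, $m\ge n^{1-o(1)}$ in the plane, and $m\gg n$ in dimension three or more. In the plane, $n^{1-\delta}$ distances leave a limiting error of order $\delta$, up to a factor $\log^4(2/\delta)$. This rests on a stability theorem: the laws of the edge lengths of trees with $k$ edges determine every probability measure on the unit disk to within $O(k^{-1}\log^4k)$, and the order $k^{-1}$ cannot be improved. In dimension three or more, the minimax error at any fixed positive noise level has order $(n/m)^{1/4}$ for $m\ge n$. SVD-MDS attains this rate when $m\ge n\log n$. No genericity assumption is made.

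## I. Introduction

Many measurement systems report distances rather than positions. Sensors range one another, spectroscopy gives distances between atoms, and data analysts compare objects in pairs. The usual goal is to assign coordinates to every node. Often, however, only the overall arrangement matters, such as the way a network covers a region or the appearance of the scatter plot produced by *multidimensional scaling* (MDS).

Zhang, Liu and Lei [1] analyzed the SVD-MDS approach of Drineas *et al.* [2] in a model where about $m$ random entries of the $n\times n$ *Euclidean distance matrix* (EDM) are observed with Gaussian noise. Their error bounds are proportional to $\sqrt{n/m}$ and say nothing when $m<n$. For localization this is unavoidable, because when $m=o(n)$ almost every node takes part in no measurement. This leaves the following question: *can the shape of the cloud still be recovered in this regime?*

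The data look unpromising. When $m=o(n)$, the measured pairs form a forest with high probability, and a forest can be realized on a line whatever its edge lengths are. But the forest is chosen independently of the cloud, so its small trees are random samples from it. What matters is how much the statistics of these trees reveal.

Related work falls into three groups.

- The first recovers labeled positions or distances, using at least as many measurements as points [1]–[5].
- The second studies distributions of distances. The list of all distances determines a generic finite cloud [6], but the distance distribution does not determine every shape [7].
- The third concerns the Weisfeiler–Leman test, which is closely related to counting trees [8]. Given all distances exactly, this test identifies every finite planar cloud [9] and fails in three dimensions [9]–[11].

To our knowledge, the number of random distances needed to estimate a shape has not been studied.

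In this paper, we find the exact condition under which the worst-case shape error can tend to zero.

| Dimension | Necessary and sufficient condition |
|---|---|
| $d=1$ | $m/\sqrt n\to\infty$ |
| $d=2$ | $m\ge n^{1-o(1)}$ |
| $d\ge3$ | $m/n\to\infty$ |

The plane is the main case. There we show that trees with $k$ edges determine any shape to accuracy $1/k$, up to logarithmic factors and regardless of the number of points. Consequently, every fixed accuracy is reached with polynomially fewer distances than points. For $d\ge3$ we also find the minimax rate.

Section II states the problem and describes an estimator based on tree moments. Section III proves the upper bounds. Section IV proves the lower bounds and derives the thresholds. Section V concludes. The lemmas behind the planar theorem are proved in the appendices.

## II. Shape Recovery via Tree Moments

### A. Problem Formulation

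Let $x_1,\dots,x_n$ be arbitrary points in the closed unit ball of $\mathbb R^d$, and let $D_{ij}=\|x_i-x_j\|^2$. As in [1], we observe $\Omega$ and
$$Y=\Omega\odot(D+\mathcal E).$$
Here $\odot$ is the entrywise product, and $\Omega$ and $\mathcal E$ are symmetric. For $i<j$, the entries $\Omega_{ij}\sim\mathrm{Bernoulli}(p)$ and $\mathcal E_{ij}\sim N(0,\nu^2)$ are all independent. The diagonal carries no information and is set to zero. We write $m=pn^2$. The dimension $d$ and the noise level $\nu\ge0$ are known and stay fixed as $n\to\infty$.

Let $\mathcal P$ be the set of probability measures on the unit ball. The *shape* of the cloud is $\mu_X=\frac1n\sum_i\delta_{x_i}\in\mathcal P$. Shapes are compared by
$$\rho(\mu,\mu')=\inf_g W_1(\mu,g\mu'),$$
where $g$ ranges over rigid transformations, including reflections, and $W_1$ is the Wasserstein distance. Equivalently, $W_1(\mu,\mu')$ is the supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz functions $f$. The function $\rho$ satisfies the triangle inequality, is weakly continuous on $\mathcal P\times\mathcal P$, and vanishes exactly on congruent pairs. The minimax risk is
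$$\mathfrak R_d(n,m)=\inf_{\hat\mu}\ \sup_{x_1,\dots,x_n}\mathbb E\,\rho(\hat\mu,\mu_X).$$
The letters $C,c$ denote positive absolute constants unless a dependence is indicated.

### B. Tree-Moment Approach

Given a tree $T$, place independent points $\xi_u\sim\mu$ at its vertices. The *tree law* of $\mu$ is the joint law of the squared edge lengths $\|\xi_u-\xi_v\|^2$, $uv\in T$. It is determined by the *tree moments*
$$t_{T,a}(\mu)=\mathbb E\prod_{uv\in T}\|\xi_u-\xi_v\|^{2a_{uv}},\qquad a_{uv}\in\{0,1,2,\dots\}.$$
We write $\mu\sim_k\mu'$ if the tree laws agree for all trees with at most $k$ edges. The ambiguity left by these trees is
$$\varepsilon_d(k)=\sup\{\rho(\mu,\mu'):\ \mu,\mu'\in\mathcal P,\ \mu\sim_k\mu'\}.$$

We remove the noise with Hermite polynomials, as in the denoised method of moments [12]. Let $H_a$ be the polynomial satisfying $\mathbb E H_a(s+\mathcal E_{12})=s^a$ for all $s$. For a tree with $j$ edges, put
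$$\hat t_{T,a}=\frac{1}{n(n-1)\cdots(n-j)\,p^j}\sum_\iota\prod_{uv\in T}\Omega_{\iota(u)\iota(v)}\,H_{a_{uv}}\big(Y_{\iota(u)\iota(v)}\big),\tag{1}$$
where $\iota$ runs over the injections of the vertices of $T$ into $\{1,\dots,n\}$.

> **Algorithm 1** (Tree-Moment)
>
> **Input:** $\Omega,Y,p,\nu$, a finite list $\mathcal T$ of pairs $(T,a)$, and a finite set $\mathcal N\subset\mathcal P$.
>
> **Output:** an estimated shape $\hat\mu$.
>
> 1. Compute $\hat t_{T,a}$ for each $(T,a)\in\mathcal T$.
> 2. Return a measure $\hat\mu\in\mathcal N$ minimizing $\max_{\mathcal T}|t_{T,a}(\hat\mu)-\hat t_{T,a}|$.

## III. Performance Analysis

We first bound the error of Algorithm 1 by $\varepsilon_d(k)$. We then estimate this quantity on the line and in the plane. Higher dimensions need a different estimator.

### A. Error Bound for the Tree-Moment Approach

**Theorem 1.** *Fix $k\ge1$ and $\eta>0$. There are $\mathcal T$ and $\mathcal N$, independent of $n$, such that Algorithm 1 satisfies*
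$$\limsup_{n\to\infty}\ \sup_{x_1,\dots,x_n}\mathbb E\,\rho(\hat\mu,\mu_X)\le\varepsilon_d(k)+\eta$$
*whenever $m/n^{1-1/k}\to\infty$.*

*Remark 1.* For fixed $k$ and $\eta$, the algorithm takes polynomially many arithmetic operations. The sets $\mathcal T$ and $\mathcal N$ come from a compactness argument, and we do not bound their sizes.

*Proof.* There are $\tau>0$ and a finite list $\mathcal T$, involving trees with at most $k$ edges, such that
$$\max_{\mathcal T}|t_{T,a}(\mu)-t_{T,a}(\mu')|\le\tau\quad\Longrightarrow\quad\rho(\mu,\mu')\le\varepsilon_d(k)+\eta.\tag{2}$$
Indeed, suppose not. Let the list exhaust all such moments and let $\tau\to0$. Since $\mathcal P$ is weakly compact, a subsequence of counterexamples converges to a pair $\mu\sim_k\mu'$ at distance at least $\varepsilon_d(k)+\eta$, which is impossible. By compactness again, we can choose $\mathcal N$ so that the listed moments of every $\mu\in\mathcal P$ are within $\tau/4$ of those of some member of $\mathcal N$.

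The mean of (1) is $t_{T,a}(\mu_X)+O(1/n)$. Two terms of (1) are independent unless the embedded trees share an edge. If they share $i\ge1$ edges, they share at least $i+1$ nodes, and their covariance is $O(p^{2j-i})$. There are $O(n^{2j+1-i})$ such pairs. Hence
$$\operatorname{Var}\hat t_{T,a}=O\Big(\sum_{i=1}^j\frac1{n(np)^i}\Big)\to0,$$
because $n(np)^k=m^k/n^{k-1}\to\infty$. These estimates are uniform over the cloud.

So, with probability tending to one, each listed moment is estimated to within $\tau/4$. On this event the listed moments of $\hat\mu$ and $\mu_X$ differ by at most $3\tau/4$, and (2) applies. Off this event we use $\rho\le2$. ∎

### B. Exact Identification on the Line

**Theorem 2.** *We have $\varepsilon_1(2)=0$.*

The proof reduces to a known phase retrieval argument, which recovers an entire function from its modulus and the modulus of its derivative [13].

*Proof.* Translate $\mu$ to have mean zero. Let $\sigma^2$ be its variance and $\Phi$ its characteristic function. Take independent $\xi,\xi',\xi''\sim\mu$. The law of one edge determines $\sigma^2$ and $|\Phi(s)|^2=\mathbb E\cos s(\xi-\xi')$. The law of a path with two edges determines
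$$\mathbb E\big[(\xi-\xi'')^2\cos s(\xi-\xi')\big]=-\operatorname{Re}\big(\Phi''(s)\overline{\Phi(s)}\big)+\sigma^2|\Phi(s)|^2.$$
Since $(|\Phi|^2)''=2\operatorname{Re}(\Phi''\overline\Phi)+2|\Phi'|^2$, it also determines $|\Phi'|$.

Near zero, write $\Phi=Ae^{i\psi}$ with $A>0$, with $A$ and $\psi$ real analytic, and with $\psi(0)=0$. Then $(\psi')^2=(|\Phi'|^2-(A')^2)/A^2$ is determined. By analyticity, $\psi$ is determined up to one global sign. As $\Phi$ is entire, it is determined on $\mathbb R$ up to conjugation, and so $\mu$ is determined up to reflection. ∎

### C. Stability in the Plane

**Theorem 3.** *For every $k\ge1$,*
$$\varepsilon_2(k)\le C\,\frac{\log^4(2k)}{k}.$$

*Remark 2.* The measures may have atoms, exact or approximate symmetries, and degenerate supports. Theorem 5 shows that $\varepsilon_2(k)\ge1/(16(k+1))$, so only the logarithmic factor can be improved.

We identify the plane with $\mathbb C$ and use complex moments, whose products give the classical rotation invariants [14]. An *index* is a pair $\alpha=(a,b)$ of nonnegative integers. Its degree, frequency and moment are
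$$|\alpha|=a+b,\qquad l(\alpha)=a-b,\qquad c_\alpha(\mu)=\int z^a\bar z^b\,d\mu(z).$$
A *word* is a finite sequence of indices $\alpha_i$, and its *weight* is $\sum_i|\alpha_i|$. It is *balanced* if $\sum_il(\alpha_i)=0$. For a balanced word, $\prod_ic_{\alpha_i}(\mu)$ is unchanged by rotations of $\mu$.

Given an integer $q\ge2$, call $\alpha$ *$q$-exceptional* if $l(\alpha)$ is a nonzero multiple of $q$ and $|\alpha|<8q$. All other indices are *$q$-regular*. A polynomial in $z,\bar z$ is $q$-regular if all its monomials have $q$-regular indices.

The proof uses three lemmas, stated in Appendix A.

- Lemma 1 recovers the rotation invariants built from regular indices out of the tree laws.
- Lemma 2 finds one rotation that approximately aligns all regular moments.
- Lemma 3 shows that the exceptional indices are not needed to approximate Lipschitz functions.

*Proof of Theorem 3.* We may assume that $k$ is large. Let $\mu\sim_k\mu'$. After centering both measures and scaling by $1/2$, they have mean zero and are supported in the unit disk.

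Apply Lemma 1 with $K=\lfloor ck/\log k\rfloor$, and then Lemma 2. We obtain an integer $q$ and an integer $L_0$ with $ck/\log^3k\le L_0\le k$. After an orthogonal transformation of $\mu'$,
$$\Big|\int P\,d(\mu-\mu')\Big|\le C\frac L{L_0}\|P\|_\infty\tag{3}$$
for every $q$-regular polynomial $P$ of degree at most $L\le L_0$. Here $\|\cdot\|_\infty$ is the supremum over the disk.

Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $P_L$ be its approximations from Lemma 3. Choose $J$ with $2^J\le L_0<2^{J+1}$, and write
$$f=P_1+\sum_{j=1}^J\big(P_{2^j}-P_{2^{j-1}}\big)+\big(f-P_{2^J}\big).$$
The $j$th difference is $q$-regular, has degree at most $2^j$, and has norm at most $C2^{-j}$. By (3), it contributes at most $C/L_0$ to $|\int f\,d(\mu-\mu')|$. The same holds for $P_1$. The last term has norm at most $C/L_0$. Therefore
$$W_1(\mu,\mu')\le\frac{C(J+2)}{L_0}\le\frac{C\log^4k}{k}.\qquad∎$$

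### D. Error Bound in Higher Dimensions

**Theorem 4.** *For all $d$, $n$ and $m$,*
$$\mathfrak R_d(n,m)\le C_d\Big(\frac{(1+\nu)^2n}{m}\Big)^{1/4}.$$

We use the following inequality for real matrices $A,\hat A$ of equal size with $d$ columns:
$$\min_{O\in O(d)}\|A-\hat AO\|_F^2\le\|AA^T-\hat A\hat A^T\|_*,\tag{4}$$
where $\|\cdot\|_*$ is the nuclear norm. To see it, put $P=AA^T$ and $Q=\hat A\hat A^T$. The left side equals $\operatorname{tr}P+\operatorname{tr}Q-2\|P^{1/2}Q^{1/2}\|_*$, which is at most $\|P^{1/2}-Q^{1/2}\|_F^2$. The Powers–Størmer inequality [15] bounds this by $\|P-Q\|_*$.

*Remark 3.* Let $\Delta$ be the difference between the true and estimated centered Gram matrices. For $m\ge n\log n$, Theorem 3 of [1] shows that SVD-MDS satisfies $\mathbb E\|\Delta\|_F/n\le C(4+\nu)\sqrt{dn/m}$. By (4), $\rho^2\le\sqrt{2d}\,\|\Delta\|_F/n$. So SVD-MDS attains the bound of Theorem 4 in that range. To cover all $m$, we use a cut-type norm, as is customary for sparse graphs [16]. We do not claim that the resulting estimator is computationally efficient.

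*Proof.* Let $\|M\|_\square=\max\{s^TMt:\ s,t\in[-1,1]^n\}$. Choose a configuration in the unit ball whose EDM $\hat D$ minimizes $\|Y/p-\hat D\|_\square$. Then $\|\hat D-D\|_\square\le2\|Y/p-D\|_\square$.

The upper triangle $W$ of $Y/p-D$ has independent centered entries of variance at most $(16+\nu^2)/p$. Symmetrization, followed by Hoeffding's inequality over the $4^n$ pairs of sign vectors, gives $\mathbb E\|W\|_\square\le C\sqrt n\,\mathbb E\|W\|_F$.

Let $X,\hat X\in\mathbb R^{n\times d}$ be the centered coordinate matrices, and let $J=I-\mathbf 1\mathbf 1^T/n$. Then $\Delta=XX^T-\hat X\hat X^T=-\frac12J(D-\hat D)J$. Since $\|Js\|_\infty\le2\|s\|_\infty$, we obtain
$$\mathbb E\|\Delta\|_\square\le C(1+\nu)\,n^2\sqrt{n/m}.\tag{5}$$

The columns of $X$ and $\hat X$ span a space of dimension $r\le2d$. By Auerbach's lemma and the Hahn–Banach theorem, there are $B,S\in\mathbb R^{n\times r}$ with $S^TB=I$ such that the columns of $B$ are a basis of this space with unit $\ell_1$ norms, and the columns of $S$ have unit $\ell_\infty$ norms. Write $X=BA$ and $\hat X=B\hat A$.

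The entries of $AA^T-\hat A\hat A^T=S^T\Delta S$ are at most $\|\Delta\|_\square$ in absolute value. By (4), some $O\in O(d)$ satisfies $\|A-\hat AO\|_F\le r\|\Delta\|_\square^{1/2}$. The Euclidean norms of the rows of $X-\hat XO=B(A-\hat AO)$ therefore sum to at most $r^{3/2}\|\Delta\|_\square^{1/2}$. Hence $\rho(\mu_{\hat X},\mu_X)\le r^{3/2}\|\Delta\|_\square^{1/2}/n$. Now apply Jensen's inequality and (5). ∎

### E. Comparison and Discussion

*1) Comparison with [1].* The bounds of [1] concern labeled points and require $m\ge n\log n$. By Theorems 1–3, $\sqrt n\log n$ distances already give a consistent shape on the line, and $n/\log n$ distances do so in the plane. In both cases the fraction of nodes that are ever measured tends to zero.

*2) Comparison with [9].* This is the closest result to Theorem 3. Delle Rose *et al.* reconstruct a finite planar cloud from three rounds of the Weisfeiler–Leman test on its complete, exact distance matrix. In terms of trees, this bounds the depth but not the number of edges. Theorem 3 bounds the error left by trees with a given number of edges, uniformly over all measures. Such a bound is needed here, because $n^{1-\delta}$ random distances contain only trees of bounded size.

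We borrow two ideas from [9]: distances to the barycenter can be read from the data, and one should use two anchor points that bound an empty cone. Their reconstruction removes points one at a time. Ours works with moments of controlled degree.

*3) Comparison with [17].* Kong and Valiant showed that $K$ moments determine a measure on an interval to Wasserstein accuracy of order $1/K$. Our Lemma 2 gives a counterpart when only rotation invariants are known. With $q>K$, the proof of Theorem 3 shows that the invariants of weight at most $K$ determine any centered measure on the disk, up to rotation, to within $O(K^{-1}\log^3K)$.

## IV. Minimax Lower Bound

We now show that no estimator can improve substantially on Section III. The asymptotic statements below also hold along any subsequence of values of $n$.

**Theorem 5.**

*(a) Fix $k\ge1$. If $m=O(n^{1-1/(k+1)})$, then $\liminf\mathfrak R_d\ge\gamma\,\varepsilon_d(k)$ for some $\gamma>0$. If $m=o(n^{1-1/(k+1)})$, one can take $\gamma=1/2$.*

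*(b) We have $\varepsilon_1(1)>0$, and $\varepsilon_2(k)\ge1/(16(k+1))$ for all $k\ge1$.*

*(c) If $d\ge3$ and $m=O(n)$, then $\liminf\mathfrak R_d>0$, even when $\nu=0$.*

*(d) If $d\ge3$, $n\ge C_d$ and $m\ge n$, then $\mathfrak R_d\ge c_d\min\{1,(\nu^2n/m)^{1/4}\}$.*

*Remark 4.* Parts (c) and (d) use two six-point clouds, one planar and one not, with identical tree laws. Examples of this kind are known [9]–[11], and we claim no novelty for the pair. Two-frequency examples like the one in (b) appear in multi-reference alignment [18]. The second moment calculation in (d) follows the method used for block models [19].

*Proof.* We use the two-point method. Suppose that two priors on the cloud satisfy $\mathbb E_\pm\rho(\mu_X,\mu_\pm)\le\eta$ for fixed measures $\mu_\pm$, and induce laws $P_\pm$ on the data. The triangle inequality gives
$$\mathfrak R_d\ge\tfrac12\rho(\mu_+,\mu_-)\big(1-\mathrm{TV}(P_+,P_-)\big)-\eta.\tag{6}$$

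**Part (a).** Take $\mu_+\sim_k\mu_-$ and draw the points independently from $\mu_\pm$. Then $\eta\to0$. Let $\mathcal F$ be the event that the observed graph is a forest whose components have at most $k$ edges. Given any such graph, the data have the same law under both priors. So $1-\mathrm{TV}(P_+,P_-)\ge\mathbb P(\mathcal F)$.

Since $np\to0$, the probability of a cycle tends to zero. The complete graph contains at most $C_kn^{k+2}$ trees with $k+1$ edges. By Harris's inequality, none of them is observed with probability at least $(1-p^{k+1})^{C_kn^{k+2}}$. Now $n^{k+2}p^{k+1}=m^{k+1}/n^k$. So this probability is bounded below under the first hypothesis and tends to one under the second. Apply (6) and take the supremum over $\mu_\pm$.

**Part (b).** Let $U,V$ be independent $\mathrm{Bernoulli}(1/3)$ variables. The laws of $(U+2V)/3$ and $(U-2V)/3$ give the same law for the difference of two independent copies. They put masses $(4,2,2,1)/9$ and $(2,1,4,2)/9$ on four equally spaced points, so they are not congruent. Thus $\varepsilon_1(1)>0$.

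In the plane, let $L=k+1$, and let $\mu_\pm$ have density
$$1+\tfrac12\cos2\theta\pm\tfrac12\cos2L\theta$$
with respect to the uniform probability measure on the unit circle. The joint law of the angular differences of $k+1$ independent points is determined by the products of Fourier coefficients $\prod_{i=0}^k\hat\mu_\pm(l_i)$ with $\sum_il_i=0$. A nonzero product has all $l_i\in\{0,\pm2,\pm2L\}$. Since $L>k$, the values $2L$ and $-2L$ must occur equally often. The product therefore does not depend on the sign, and $\mu_+\sim_k\mu_-$.

Let $W=W_1(\mu_+,g\mu_-)$ for a rigid transformation $g$. Both measures are centered, so the translation part of $g$ has length at most $W$. Since $\mu_-$ is mirror symmetric, its rotation by some angle $\psi$ is within $2W$ of $\mu_+$. The function $z^l$ is $l$-Lipschitz on the disk. Testing with $l=2$ and $l=2L$ gives
$$|1-e^{2i\psi}|\le16W,\qquad|1+e^{2iL\psi}|\le16LW.$$
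Hence $2\le|1+e^{2iL\psi}|+L|1-e^{2i\psi}|\le32LW$, as required.

**Part (c).** For each sign, choose unit vectors $a_1,a_2,a_3\in\mathbb R^3$ whose pairwise inner products all equal $\pm1/2$. Let $\sigma_\pm$ be uniform on these vectors and their negatives. Then $\sigma_-$ is a planar regular hexagon, while $\sigma_+$ spans $\mathbb R^3$. In both clouds, the squared distances from any one point to the six points are
$$0,\ 1,\ 1,\ 3,\ 3,\ 4.\tag{7}$$
So on any forest, the squared edge lengths are independent and uniform on the list (7), for either sign.

Fix $b\in(0,1)$ with $bm/n\le1/2$. Draw the first $\lfloor bn\rfloor$ points independently from $\sigma_\pm$, and place the others at the origin. Distances involving the latter points do not depend on the sign or on the draw. The graph on the first $\lfloor bn\rfloor$ nodes contains a cycle with probability at most $\sum_{j\ge3}2^{-j}=1/4$. Hence $\mathrm{TV}(P_+,P_-)\le1/4$. The limiting shapes $(1-b)\delta_0+b\sigma_\pm$ are not congruent, and (6) applies.

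**Part (d).** Assume $\nu>0$, and put $t^4=\min\{1,c_0\nu^2n/m\}$ for a small constant $c_0$. Let $x_i=t\xi_i$, with the $\xi_i$ drawn independently from $\sigma_\pm$. Let $f_{\xi\zeta}$ be the density of $N(t^2\|\xi-\zeta\|^2,\nu^2)$. By (7), the average $f_0=\mathbb E_\zeta f_{\xi\zeta}$ depends neither on $\xi$ nor on the sign. Let $Q$ be the law of the data when the observed entries are independent with density $f_0$.

Fix a sign. For pairs $u=(\xi,\xi')$ and $v=(\zeta,\zeta')$ of support points, define
$$\Gamma(u,v)=\int\frac{(f_{\xi\zeta}-f_0)(f_{\xi'\zeta'}-f_0)}{f_0}.$$
This symmetric $36\times36$ matrix has zero row sums. The Cauchy–Schwarz inequality and convexity of the $\chi^2$ divergence give
$$|\Gamma(u,v)|\le e^{16t^4/\nu^2}-1\le\frac{32c_0}{np},$$
where we used $np\ge1$.

Let $u_1,\dots,u_n$ be independent and uniform on the $36$ pairs. Let $N_u$ be the number of occurrences of $u$, minus $n/36$. The zero row sums give $\sum_{i,j}\Gamma(u_i,u_j)=\sum_{u,v}\Gamma(u,v)N_uN_v$. Therefore
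$$\mathbb E_Q\Big(\frac{dP_\pm}{dQ}\Big)^2=\mathbb E\prod_{i<j}\big(1+p\,\Gamma(u_i,u_j)\big)\le\mathbb E\exp\Big[16c_0\Big(1+\frac{36}n\sum_uN_u^2\Big)\Big].$$
By Hoeffding's inequality, each $N_u/\sqrt n$ is sub-Gaussian with an absolute constant. By Hölder's inequality, the right side is at most $5/4$ when $c_0$ is small enough. Thus $\mathrm{TV}(P_\pm,Q)\le1/4$ for both signs. Now (6), with $\eta\le Ct/\sqrt n$, gives
$$\mathfrak R_d\ge\tfrac14t\,\rho(\sigma_+,\sigma_-)-Ct/\sqrt n\ge c_dt.\qquad∎$$

Combining the upper and lower bounds answers the question of the introduction.

**Theorem 6** (Sampling thresholds). *Fix $\nu\ge0$ and let $0<m=m(n)\le n^2$.*

1. *$\mathfrak R_1(n,m)\to0$ if and only if $m/\sqrt n\to\infty$.*
2. *$\mathfrak R_2(n,m)\to0$ if and only if $\liminf\log m/\log n\ge1$. Moreover, if $m=n^{1-\delta}$ with $0<\delta\le1/2$, then*
$$\frac\delta{48}\le\liminf_{n\to\infty}\mathfrak R_2\le\limsup_{n\to\infty}\mathfrak R_2\le C\delta\log^4\frac2\delta.$$
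3. *For $d\ge3$, $\mathfrak R_d(n,m)\to0$ if and only if $m/n\to\infty$. Moreover, if $\nu>0$, $m\ge n$ and $n\ge C_d$, then $\mathfrak R_d\asymp(n/m)^{1/4}$, with constants depending only on $d$ and $\nu$.*

*Proof.* For $d=1$, sufficiency follows from Theorems 1 and 2 with $k=2$. If the condition fails, then $m=O(\sqrt n)$ along a subsequence, and Theorem 5(a),(b) applies with $k=1$.

For $d=2$, the stated condition allows every fixed $k$ in Theorem 1, and $\varepsilon_2(k)\to0$ by Theorem 3. If the condition fails, then $m\le n^{1-\delta}$ along a subsequence, for some $\delta\in(0,1/2]$. Theorem 5(a),(b) with $k=\lfloor1/\delta\rfloor$ then gives the lower bound $1/(32(k+1))\ge\delta/48$. For the upper bound at $m=n^{1-\delta}$, use Theorems 1 and 3 with $k=\lceil1/\delta\rceil-1$, which satisfies $1/(2\delta)\le k<1/\delta$.

For $d\ge3$, combine Theorem 4 with Theorem 5(c),(d). ∎

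## V. Conclusion

We have determined how many random distances are needed to recover the shape of an arbitrary bounded cloud. On the line and in the plane, this can be done while almost all nodes remain unmeasured. From dimension three on, shape recovery needs $m\gg n$, as localization does, and SVD-MDS is rate optimal for $m\ge n\log n$ at every fixed positive noise level. We have not determined whether the logarithmic factor in Theorem 3 is necessary. Our sublinear bounds are limits as $n\to\infty$, and sharp finite-sample rates for $d\le2$ remain open.

## Appendix A: Lemmas Used for the Proof of Theorem 3

In Lemmas 1 and 2, $\mu$ and $\mu'$ are centered probability measures on the unit disk.

**Lemma 1** (Invariants from trees). *Let $K\ge2$, $k\ge CK\log K$ and $\mu\sim_k\mu'$. After replacing $\mu'$ by its mirror image if necessary, there is an integer $q\ge2$ such that*
$$\prod_ic_{\alpha_i}(\mu)=\prod_ic_{\alpha_i}(\mu')\tag{8}$$
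*for every balanced word of $q$-regular indices with weight at most $K$.*

**Lemma 2** (Alignment). *Let $K\ge C$, and suppose that (8) holds for all these words. There is an integer $L_0$ with $cK/\log^2K\le L_0\le K$ such that, after a rotation of $\mu'$, inequality (3) holds for every $q$-regular polynomial of degree at most $L\le L_0$.*

**Lemma 3** (Regular approximation). *Let $f$ be $1$-Lipschitz on the unit disk. For all integers $q\ge2$ and $L\ge1$, there is a $q$-regular polynomial $P_L$ of degree at most $L$ with $\|f-P_L\|_\infty\le C/L$. The constant does not depend on $q$.*

The proof of Lemma 1 also needs an interpolation result.

**Lemma 4.** *Let $U\subset\mathbb R/\pi\mathbb Z$ satisfy $U=-U$, $|U|\le4q$ and $U\cap(0,\pi/q)=\emptyset$. Let $j\ge8q$, and consider frequencies in $\{-j,-j+2,\dots,j\}$. On the angles $\theta$ with $\theta\bmod\pi\in U$, each function $\sin l\theta$ with such a frequency is a linear combination of those whose frequency is not divisible by $q$.*

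## Appendix B: Proof of Lemma 1

If one measure is $\delta_0$, so is the other, and there is nothing to prove. Assume otherwise and put $N=2K$.

It suffices to find $q$ such that the *real parts* in (8) agree for all balanced $q$-regular words of weight at most $N$. Indeed, let $P$ and $Q$ be the moment products of two such words of weight at most $K$. Then
$$\operatorname{Im}P\operatorname{Im}Q=\operatorname{Re}P\operatorname{Re}Q-\operatorname{Re}(PQ)$$
has the same value for both measures. So all the imaginary parts agree up to one common sign, which a reflection corrects.

**Step 1: Kernels.** Consider a tree with two adjacent roots $z,w$ and any number of leaves, each attached to one root. Take a polynomial of degree at most $j$ whose variables are the squared norms of the vertices and the inner products across the edges. Integrating the leaves against $\mu$ gives a function $F_\mu(z,w)$, which we call a *kernel of cost $j$*. The same polynomial defines $F_{\mu'}$. Kernels of a given cost form a vector space. Costs add under multiplication, as one sees by using disjoint sets of leaves.

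We claim that
$$\iint F_\mu\,d\mu\,d\mu=\iint F_{\mu'}\,d\mu'\,d\mu'\qquad\text{if the cost is at most }k.\tag{9}$$
By polarization, we may replace the inner products by squared edge lengths. Since $\mu$ is centered,
$$|x|^2=\int|x-y|^2\,d\mu(y)-\tfrac12\iint|y-y'|^2\,d\mu(y)\,d\mu(y'),$$
and the last term is the same for $\mu'$. Replace each factor $|x|^2$ in this way, attaching a new leaf to $x$ each time. A monomial of degree at most $k$ becomes a combination of moments of forests with at most $k$ edges. These are products of tree moments, which proves (9).

**Step 2: Moments seen from two anchors.** Write $z=re^{i\theta}$ and $w=se^{i(\theta+\varphi)}$. Expressions below that carry positive powers of $r$ and $s$ are taken to be zero when $rs=0$.

For $l\ge0$, the Chebyshev formula shows that $\operatorname{Re}((z\bar w)^l)=(rs)^l\cos l\varphi$ is a polynomial of degree $l$ in $\langle z,w\rangle$, $|z|^2$ and $|w|^2$. Consequently,
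$$(rs)^jg(\varphi)\text{ is a kernel of cost }j\quad\text{if }g\in\operatorname{span}\{\cos l\varphi:\ 0\le l\le j,\ l\equiv j\bmod2\}.\tag{10}$$

For an index $\alpha$ of frequency $l$, let $v_\alpha=c_\alpha(\mu)e^{-il\theta}$. This is the moment of $\mu$ after the rotation that moves $z$ to the positive real axis. The function
$$u_\alpha(z)=\int|y|^{|\alpha|-|l|}\operatorname{Re}\big((y\bar z)^{|l|}\big)\,d\mu(y)=r^{|l|}\operatorname{Re}v_\alpha$$
is a kernel of cost $|\alpha|$. At the other root,
$$u_\alpha(w)=s^{|l|}\big(\operatorname{Re}v_\alpha\cos l\varphi+\operatorname{Im}v_\alpha\sin l\varphi\big).$$
Hence
$$r^{2|l|}s^{|l|}\operatorname{Im}v_\alpha\,\sin l\varphi=r^{2|l|}u_\alpha(w)-(rs)^{|l|}\cos(l\varphi)\,u_\alpha(z)\tag{11}$$
is a kernel of cost $2|\alpha|$.

Now take a word of weight at most $N$ whose frequencies $l_i$ have an even sum. Let $I$ be a set of positions, of even size, with $l_i\ne0$ for $i\in I$. Put
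$$M=\prod_{i\in I}\operatorname{Im}v_{\alpha_i}\prod_{i\notin I}\operatorname{Re}v_{\alpha_i},\qquad S_M(\varphi)=\prod_{i\in I}\sin l_i\varphi.$$
We claim that
$$(rs)^{4N}M\,S_M(\varphi)^2\quad\text{is a kernel of cost }7N.\tag{12}$$

Let $A=\sum_{i\notin I}|l_i|$ and $B=\sum_{i\in I}|l_i|$. The function $S_M$ is even, and its frequencies are at most $B$ and congruent to $B$ modulo $2$. So (10) applies to $(rs)^BS_M$. Multiply this kernel by $u_{\alpha_i}(z)$ for $i\notin I$ and by (11) for $i\in I$. The result is $r^{A+3B}s^{2B}MS_M^2$, with cost at most $3N$. Both exponents are even and at most $4N$. Multiplying by powers of $|z|^2$ and $|w|^2$ adds cost at most $4N$, and proves (12).

For a balanced word, $\prod_ic_{\alpha_i}(\mu)=\prod_iv_{\alpha_i}$ for every $\theta$. Moments of frequency zero are real. Expanding the product gives
$$\operatorname{Re}\prod_ic_{\alpha_i}(\mu)=\sum_M\pm M,\tag{13}$$
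a sum of monomials of the form above.

Let $\mathcal A\subset\mathbb R/\pi\mathbb Z$ be the set of angles $\varphi$ formed by two nonzero support points of $\mu$, or by two nonzero support points of $\mu'$. We distinguish two cases.

**Step 3: The nondegenerate case.** Suppose that no product $\prod_i\sin l_i\varphi$, with nonzero integers $l_i$ and $\sum_i|l_i|\le N$, vanishes on all of $\mathcal A$.

Given a balanced word of weight at most $N$, let $S=\prod_{l_i\ne0}\sin l_i\varphi$. Multiply (13) by $(rs)^{6N}S^2$. Each term on the right is the product of (12) and $(rs)^{2N}(S/S_M)^2$. By (10), it is a kernel of cost $9N$. By (9), the quantity
$$\operatorname{Re}\prod_ic_{\alpha_i}(\mu)\cdot\iint(rs)^{6N}S(\varphi)^2\,d\mu\,d\mu$$
is unchanged when $\mu$ is replaced by $\mu'$. So is the double integral alone, by (9) and (10). By assumption, that integral is positive for one of the measures, and hence for both. The real parts therefore agree, and any $q$ will do.

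**Step 4: The degenerate case.** Suppose that some such product vanishes on $\mathcal A$. Then $|\mathcal A|\le N$, and every element of $\mathcal A$ is a rational multiple of $\pi$. Each measure is carried by at most $N$ lines through the origin. We keep only the lines that have positive mass away from the origin.

If $\mathcal A=\{0\}$, both measures are collinear, and they are congruent by Theorem 2. Otherwise, let $h\in(0,\pi/2]$ be the smallest angle between two distinct lines of the same measure. Write $h=\pi a/q$ in lowest terms. Then $q\ge2$, each measure has at most $\pi/h\le q$ lines, and
$$\sin lh=0\iff q\mid l.\tag{14}$$

Say that a line *sees* $\gamma\in[0,\pi/2]$ if it makes the angle $\gamma$ with a line of the same measure. For each angle $\gamma$ that occurs, Lagrange interpolation gives a polynomial $g_\gamma$ in $\cos^2\varphi$, of degree at most $N$, which equals $1$ at $\pm\gamma$ and $0$ on the rest of $\mathcal A$. By (10), $G_\gamma(z,w)=(rs)^{2N}g_\gamma$ is a kernel of cost $2N$. So is
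$$T_\gamma(z)=\int G_\gamma(z,y)\,d\mu(y).$$
On the support of $\mu$, the function $T_\gamma$ is nonnegative. It is positive exactly when $z\ne0$ and the line of $z$ sees $\gamma$.

We next select anchor lines that together see few angles. Start with the list $\mathcal B=\{h\}$. Let $\Lambda$ be the family of lines that see every angle in $\mathcal B$, with the lines of $\mu$ and of $\mu'$ counted separately. If some angle is seen by at least one member of $\Lambda$ and by at most half of its members, add it to $\mathcal B$ and update $\Lambda$. Repeat this as long as possible.

The process stops with $\Lambda\ne\emptyset$ and $|\mathcal B|\le1+\log_2(2N)$. At that point, every angle seen by a member of $\Lambda$ is seen by more than half of the members. Each line sees at most $q$ angles, so at most $2q$ angles are seen in total. Let $U$ consist of these angles and their negatives, modulo $\pi$. Since $h\ge\pi/q$, the set $U$ satisfies the hypotheses of Lemma 4.

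Define
$$\omega(z,w)=G_h(z,w)\prod_{\gamma\in\mathcal B}T_\gamma(z).$$
This kernel has cost $O(N\log N)$ and is nonnegative on pairs of support points. It is positive on a set of positive product measure for at least one of $\mu,\mu'$. Wherever it is positive, $\varphi\equiv\pm h\pmod\pi$ and the line of $z$ belongs to $\Lambda$. In particular, the measure rotated by $-\theta$ is then carried by lines with directions in $U$.

Let $\alpha$ be $q$-regular, with frequency a nonzero multiple of $q$. Then $|\alpha|\ge8q$. Apply Lemma 4 with $j=|\alpha|$, multiply by $|y|^{|\alpha|}$, and integrate against the rotated measure. Wherever $\omega>0$, this expresses $\operatorname{Im}v_\alpha$ as a linear combination of terms $\operatorname{Im}v_{\alpha'}$ with $|\alpha'|=|\alpha|$ and $q\nmid l(\alpha')$. The coefficients depend only on $\alpha$, $q$ and $U$. They are therefore the same for all these anchors and for both measures.

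Substitute these expressions into (13), for a balanced $q$-regular word of weight at most $N$. The substitution preserves the weight, the parity of the total frequency, and the number of imaginary factors. We obtain a combination $\sum_Mb_MM$ in which, by (14), every $S_M(h)$ is nonzero. Since $S_M(\varphi)^2=S_M(h)^2$ wherever $\omega>0$, the identity
$$(rs)^{4N}\omega\cdot\operatorname{Re}\prod_ic_{\alpha_i}(\mu)=\sum_M\frac{b_M}{S_M(h)^2}\,(rs)^{4N}M\,S_M(\varphi)^2\,\omega$$
holds on all pairs of support points. The same identity holds for $\mu'$.

By (12), the right side is a kernel of cost $O(N\log N)$, which is at most $k$. By (9), its integral is the same for both measures. The integral of $(rs)^{4N}\omega$ is also the same for both, and it is positive. Dividing shows that the real parts agree. ∎

## Appendix C: Proof of Lemma 2

The ratios of corresponding moments behave like a character of $\mathbb Z$ on short words. We show that they are close to a true character, which gives the rotation. Step 1 uses the standard fact that maps preserving short additive relations preserve even $L^p$ norms; see [20] for background.

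**Step 1: A partial character.** For a $q$-regular index $\alpha=(a,b)$ with $|\alpha|\le K/2$, apply (8) to the word $(a,b),(b,a)$. This gives $|c_\alpha(\mu)|=|c_\alpha(\mu')|$. Call such an index a *letter* if this modulus is nonzero.

For $l\in\mathbb Z$, let $\|l\|$ be the least weight of a word of letters with total frequency $l$, or $\infty$ if there is no such word. This function is symmetric and subadditive, and $\|l\|\ge|l|$. For $\|l\|\le K/2$, define
$$\chi(l)=\prod_i\frac{c_{\alpha_i}(\mu')}{c_{\alpha_i}(\mu)},$$
using any word of letters with total frequency $l$ and weight at most $K/2$. By (8), the value does not depend on the word. Moreover, $|\chi(l)|=1$, $\chi(-l)=\overline{\chi(l)}$, and
$$\prod_i\chi(l_i)=1\quad\text{whenever}\quad\sum_il_i=0\ \text{ and }\ \sum_i\|l_i\|\le K.\tag{15}$$

Put $j=\lceil\log K\rceil\ge2$ and $R=K/(2j)$. For $f(\theta)=\sum_{\|l\|\le R}b_le^{il\theta}$, let $f^\chi(\theta)=\sum b_l\chi(l)e^{il\theta}$. Expanding and using (15), we see that $|f|^{2j}$ and $|f^\chi|^{2j}$ have the same mean over the circle.

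The functions $f^j$ and $(f^\chi)^j$ have at most $K+1$ Fourier coefficients. By the Cauchy–Schwarz inequality, the maximum of each of $|f|^{2j}$ and $|f^\chi|^{2j}$ is at most $K+1$ times that mean. Since $K+1\le e^{2j}$,
$$e^{-1}\|f\|_\infty\le\|f^\chi\|_\infty\le e\|f\|_\infty.\tag{16}$$
The same argument applies to $l\mapsto(\chi(l)e^{-il\theta_0})^t$, for any real $\theta_0$ and any integer $t$.

**Step 2: Choice of the rotation.** Let $\beta=2\log K/R$, and define
$$w(l)=\big(e^{-\beta\|l\|}-K^{-2}\big)_+,\qquad Z=\sum_lw(l).$$
The function $w$ is supported on $\|l\|<R$, and $Z\ge w(0)\ge1/2$. For $\|l_0\|\le R$, subadditivity gives
$$\sum_l|w(l-l_0)-w(l)|\le2\beta\|l_0\|\sum_{\|l\|<R}e^{-\beta\|l\|}\le2\beta\|l_0\|\big(Z+(2R+1)K^{-2}\big)\le4\beta\|l_0\|Z.$$

By (16), there is $\theta_0$ such that $F=\sum_lw(l)\chi(l)e^{-il\theta_0}$ satisfies $|F|\ge Z/e$. Put $\chi_0(l)=\chi(l)e^{-il\theta_0}$. Since $4R\le K$, relation (15) gives
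$$(\chi_0(l_0)-1)F=\sum_{\|l\|\le2R}\big(w(l-l_0)-w(l)\big)\chi_0(l).$$
Hence $|\chi_0(l_0)-1|\le4e\beta\|l_0\|$. We can therefore write
$$\chi_0(l)=e^{i\psi_l},\qquad|\psi_l|\le18\beta\|l\|\qquad(\|l\|\le R).$$

**Step 3: Test polynomials.** Let $L_0=\lfloor1/(18\beta)\rfloor$. Then $cK/\log^2K\le L_0\le R$. Let $P$ be $q$-regular of degree at most $L\le L_0$. The function
$$f(\theta)=\int P(e^{i\theta}z)\,d\mu(z)=\sum_lb_le^{il\theta}$$
satisfies $\|f\|_\infty\le\|P\|_\infty$, and $b_l=0$ unless $\|l\|\le L$. For real $t$, put $G(t)=\sum_lb_le^{i\psi_lt}$. By the definition of $\chi$,
$$G(0)=\int P\,d\mu,\qquad G(1)=\int P(e^{-i\theta_0}z)\,d\mu'(z).$$

Applying (16) to $\chi_0^t$ gives $|G(t)|\le e\|P\|_\infty$ at every integer $t$. The frequencies of $G$ lie in $[-\lambda,\lambda]$, where $\lambda=L/L_0\le1$. Bernstein's inequality [21] gives $\sup_{\mathbb R}|G'|\le\lambda\sup_{\mathbb R}|G|$. Every real number is within $1/2$ of an integer, so
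$$\sup|G|\le e\|P\|_\infty+\tfrac12\sup|G|.$$
It follows that $|G(1)-G(0)|\le2e\lambda\|P\|_\infty$. This is (3) for the rotation of $\mu'$ by $-\theta_0$. ∎

## Appendix D: Proof of Lemma 3

By Jackson's theorem in two variables [22], there is a polynomial $Q$ of degree at most $L/2$ with $\|f-Q\|_\infty\le C/L$.

Let $\Pi$ be the average over rotations by multiples of $2\pi/q$, minus the average over all rotations. It has norm at most $2$ on continuous functions. It keeps exactly the monomials whose frequency is a nonzero multiple of $q$. The first average of $f$ is $1$-Lipschitz and has angular period $2\pi/q$, so $|\Pi f(z)|\le\pi|z|/q$. Therefore
$$|\Pi Q(z)|\le\pi|z|/q+C/L.\tag{17}$$

We construct an even polynomial $V(r)$, of degree at most $L/2$ and divisible by $r^{8q}$, such that
$$0\le V(r)\le1,\qquad r\,(1-V(r))\le Cq/L\qquad(0\le r\le1).\tag{18}$$
If $L<32q$, take $V=0$. Otherwise, let $b=\lfloor L/(32q)\rfloor$ and put
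$$F(r)=\Big(\frac{\sin(b\arcsin r)}{br}\Big)^2,\qquad V=\sum_{i=4q}^{8q}\binom{8q}{i}(1-F)^iF^{8q-i}.$$
The function $F$ is an even polynomial of degree $2b-2$. It satisfies $F(0)=1$ and $0\le F\le\min\{1,(br)^{-2}\}$. So $V$ has the required degree and divisibility. Also, $1-V$ is the probability that a $\mathrm{Bin}(8q,F)$ variable exceeds $4q$, which is at most $2F$ by Markov's inequality. Thus $r(1-V)\le2/b$, and (18) holds.

Finally, set
$$P_L=(Q-\Pi Q)+V(|z|)\,\Pi Q.$$
This polynomial has degree at most $L$. The first term has no frequency that is a nonzero multiple of $q$, and every monomial of the second has degree at least $8q$. So $P_L$ is $q$-regular. By (17) and (18), $\|Q-P_L\|_\infty=\|(1-V)\Pi Q\|_\infty\le C/L$. ∎

## Appendix E: Proof of Lemma 4

Let $\tilde U$ be the preimage of $U$ in $\mathbb R/2\pi\mathbb Z$. Let $\lambda$ be a signed measure on $\tilde U$ that annihilates $\sin l\theta$ for every allowed frequency $l$ not divisible by $q$. By duality, it suffices to show that $\lambda$ annihilates the sines of all allowed frequencies.

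By averaging, we may assume that $\lambda$ is odd under $\theta\mapsto-\theta$ and is multiplied by $(-1)^j$ under $\theta\mapsto\theta+\pi$. This does not change its integrals against these sines. Being odd, $\lambda$ annihilates all cosines.

Let $\lambda'$ be the translate of $\lambda$ by $2\pi/q$. Then $\lambda-\lambda'$ annihilates $e^{il\theta}$ for every allowed $l$. If $q\nmid l$, both integrals vanish, and if $q\mid l$, they are equal.

These exponentials span the restrictions to the circle of the homogeneous polynomials of degree $j$. Such polynomials can take arbitrary values at $j+1$ unit vectors on distinct lines. The measure $\lambda-\lambda'$ has parity $(-1)^j$ and is supported on at most $8q\le j$ lines. It therefore vanishes.

Thus $\lambda$ is odd and has period $2\pi/q$, so it is odd about every multiple of $\pi/q$. It has no mass at those multiples, and it is determined by its restriction to $(0,\pi/q)$. That restriction is zero by hypothesis. Hence $\lambda=0$. ∎
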